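# SHAPE CONSTRAINTS, SUPPORTING LINES, AND MONOTONE EMPIRICAL BAYES RULES: A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximum likelihood estimation of the marginal density in the Gaussian compound decision problem, subject to monotonicity of the Bayes rule, is reconsidered. Koenker and Mizera (2014) showed that the estimator exists, that it solves a dual maximum entropy problem, and that its rule is piecewise constant with no jumps at the extreme observations. We give a short, self-contained proof of their theorem. The problem is relaxed to an unconstrained minimization over $n$ lines, for which existence follows because *a maximum is at least an average*. The argument also gives uniqueness. It extends to reference distributions on $\mathbb{R}^d$ having a positive density and an everywhere finite Laplace transform.

## 1. Introduction

Empirical Bayes methods for compound decisions, e.g. Brown and Greenshtein (2009), Jiang and Zhang (2009) and Efron (2011), turn an estimate of a density into a decision rule. Koenker and Mizera (2014) proposed a density estimator whose only regularization is the requirement that this rule be monotone. Our objective is to show that the basic theory of their estimator follows from a few elementary inequalities.

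Suppose that $Y_i\sim\mathcal N(\mu_i,1)$, $i=1,\dots,n$, with means drawn independently from a common prior. Write $\varphi$ and $\Phi$ for the standard Gaussian density and distribution, and $g$ for the marginal density of the observations. Tweedie's formula, see Robbins (1956), expresses the posterior mean as

$$\delta(y)=y+\frac{g'(y)}{g(y)}=K'(y),\qquad K=\log(g/\varphi). \tag{1}$$

The rule is therefore nondecreasing exactly when $K$ is convex. Theorem 1 of Koenker and Mizera (2014), our subject here, describes the maximizer of the likelihood under this constraint. Their second theorem, on the estimator of Kiefer and Wolfowitz (1956), specializes results of Lindsay (1983), and we do not revisit it.

The original proof reduces to piecewise linear convex functions and verifies continuity of the objective. It then excludes, case by case, the ways in which an intercept and the extreme slopes could diverge. For duality it refers, without details, to a modification of Koenker and Mizera (2010) and to the theory of integral functionals of Rockafellar (1971). The closest subsequent work is that of Dümbgen, Mösching, and Strähl (2021), who treat a large class of reference distributions on the line. Their Lemma 2.6 gives existence and uniqueness, and shows that no knot falls on an observation. Their Section 3.1 gives the first order conditions. They too work with the convex function itself, controlling its values over the range of the data together with its two extreme slopes.

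We instead give each observation its own line, impose no relation among the lines, and credit each observation only with the height of its own line. The resulting objective is bounded below by an average of $n$ separate one-observation Gaussian problems. This single inequality replaces the analysis of diverging values and slopes. No case distinctions are needed, and no duality theorem is invoked.

The other ingredients are familiar. Replacing a convex function by supporting lines is the first step of Koenker and Mizera (2014), and is standard in convex regression; see Boyd and Vandenberghe (2004, Section 6.5.5). Crediting an observation with its own parameter, rather than with the fitted value, is a device used by Cule, Samworth, and Stewart (2010) to compute log-concave estimates. Our verification of duality combines the perturbation argument of Groeneboom, Jongbloed, and Wellner (2001) and Dümbgen and Rufibach (2009) with the usual certificate for an entropy projection, as in Csiszár (1975). The contribution is the relaxation (5) with its lower bound (6), and the resulting complete proof.

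Section 2 states the theorem and Section 3 gives a multivariate version. Both are proved in Appendix A.

## 2. The Shape Constrained Estimator

Let $Y_1,\dots,Y_n$, $n\geqslant1$, be any real numbers, ties allowed, with empirical probability measure $P_n$. Let $\mathcal K$ be the cone of finite convex functions on $\mathbb R$. Writing $g=e^K\varphi$, and enforcing unit mass by the Lagrange term of Silverman (1982), leads to the primal problem

$$\min_K\Big\{L(K)=-\int K\,dP_n+\int e^{K}d\Phi\ \Big|\ K\in\mathcal K\Big\}. \tag{2}$$

The polar cone $\mathcal K^-$ consists of the signed measures $G$ with $\int(1+|y|)\,d|G|<\infty$ such that $\int h\,dG\leqslant0$ for every $|G|$-integrable $h\in\mathcal K$. The dual problem, posed over $f\geqslant0$ with $0\log0=0$, is

$$\max_f\Big\{-\int f\log f\,d\Phi\ \Big|\ f=\frac{d(P_n-G)}{d\Phi},\ G\in\mathcal K^-\Big\}. \tag{3}$$

Explicitly, $f\geqslant 0$ is feasible when $\int(1+|y|)f\,d\Phi<\infty$ and

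$$\int h\,dP_n\leqslant\int hf\,d\Phi\qquad\text{for all }h\in\mathcal K. \tag{4}$$

The right side is well defined, possibly $+\infty$, because $h$ has an affine minorant.

**Theorem 1** (Koenker and Mizera). *Problem (2) has a unique solution $\hat K$, which is piecewise linear with at most $n$ pieces. The function $\hat f=e^{\hat K}$ is the solution of (3), unique up to null sets. The rule $\hat\delta=\hat K'$ is piecewise constant, and jumps neither at $\min Y_i$ nor at $\max Y_i$.*

**Remark 1.** Koenker and Mizera (2014) print the data term of (2) as $-\sum K(Y_i)$. That objective, evaluated at $K+\log n$, equals $nL(K)-n\log n$. Its minimizer is thus $\hat K+\log n$, with the same knots and the same rule. The normalization in (2) is the one for which $\hat g=e^{\hat K}\varphi$ has unit mass, as (3) requires.

**Remark 2.** The proof replaces (2) by the minimization of

$$J(\ell_1,\dots,\ell_n)=-\frac1n\sum_{i=1}^n\ell_i(Y_i)+\int\max_i e^{\ell_i}\,d\Phi \tag{5}$$

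over *arbitrary* affine functions $\ell_1,\dots,\ell_n$. The slopes need not be ordered, and $\ell_i$ need not be the highest line at $Y_i$. In terms of intercepts and slopes, this is an unconstrained convex problem in $2n$ variables. The pointwise maximum of any minimizing collection of lines is exactly $\hat K$.

**Remark 3.** Every line can be written uniquely as $\ell(y)=c+\mu y-\mu^2/2$, and then $e^{\ell(y)}\varphi(y)=e^c\varphi(y-\mu)$. Consequently

$$\hat g(y)=\max_i e^{\hat c_i}\varphi(y-\hat\mu_i).$$

The estimator is a maximum of weighted Gaussian densities, whereas the Kiefer-Wolfowitz estimator is a sum of them. Each weight is at most the total mass, and this is what controls heights and slopes simultaneously. A related bound for Gaussian mixtures, $g\leqslant\varphi(g'/g)$, appears in Jiang and Zhang (2009).

## 3. Multivariate Exponential Families

The proof of Theorem 1 uses the ordering of the real line only for the assertion about $\min Y_i$ and $\max Y_i$. A local perturbation replaces that step, and covers every observation.

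**Theorem 2.** *Let $Y_1,\dots,Y_n\in\mathbb R^d$. Let $M$ be a probability measure on $\mathbb R^d$ with an everywhere positive Lebesgue density, and suppose that $\psi(\mu)=\log\int e^{\mu^\top y}dM(y)$ is finite for all $\mu\in\mathbb R^d$. In (2) and (3), replace $\Phi$ by $M$ and let $\mathcal K$ be the finite convex functions on $\mathbb R^d$. Then (2) has a unique solution $\hat K$, and $e^{\hat K}$ is the solution of (3), unique up to null sets. Moreover, $\hat K$ is a maximum of at most $n$ affine functions, and is affine in a neighborhood of every observation.*

For $d=1$, and at least two distinct observations, the assertions about the primal problem are contained in Dümbgen, Mösching, and Strähl (2021), under weaker conditions on $M$. For standard Gaussian $M$, the theorem yields a piecewise constant rule $\nabla\hat K$ for estimating vector means, unambiguously defined at each $Y_i$.

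## 4. Conclusion

The difficulty in proving existence of the monotone rule comes from having to control the pieces of a convex function jointly. Once each observation has its own line, the objective has a separable lower bound and that difficulty disappears. The shape of the solution and its dual characterization then follow by comparing it with a few explicit competitors.

## Appendix A

*Proof.* [Theorem 1] Given $K\in\mathcal K$, choose for each $i$ a supporting line at $Y_i$, that is, an affine $\ell_i\leqslant K$ with $\ell_i(Y_i)=K(Y_i)$. Call $\tilde K=\max_i\ell_i$ an *envelope* of $K$. It satisfies $\tilde K\leqslant K$, with equality at every observation.

*Existence.* Write the lines in (5) as $\ell_i(y)=c_i+\mu_iy-\mu_i^2/2$, so that $\int e^{\ell_i}d\Phi=e^{c_i}$. For bounded $(c,\mu)\in\mathbb R^{2n}$ the integrand in (5) is dominated by some $Ce^{C|y|}$, so $J$ is finite and continuous. Since a maximum is at least an average,

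$$J\geqslant\frac1n\sum_{i=1}^n\Big(e^{c_i}-c_i+\tfrac12(\mu_i-Y_i)^2-\tfrac12Y_i^2\Big). \tag{6}$$

As $e^c-c\geqslant|c|$, the right side tends to infinity with $|(c,\mu)|$. Hence $J$ has a minimizer $\hat\ell=(\hat\ell_1,\dots,\hat\ell_n)$. For any $K\in\mathcal K$, with supporting lines $\ell=(\ell_1,\dots,\ell_n)$ and envelope $\tilde K$,

$$L(\max_j\hat\ell_j)\leqslant J(\hat\ell)\leqslant J(\ell)=L(\tilde K)\leqslant L(K),$$

where the first inequality holds because $\max_j\hat\ell_j(Y_i)\geqslant\hat\ell_i(Y_i)$. Thus $\max_j\hat\ell_j$ solves (2).

*Shape.* Let $\hat K$ be any solution and $\tilde K$ any of its envelopes. Then

$$\int(e^{\hat K}-e^{\tilde K})\,d\Phi=L(\hat K)-L(\tilde K)\leqslant0 .$$

The integrand is continuous and nonnegative, so $\hat K=\tilde K$. Thus $\hat K$ is a maximum of $n$ lines, and $\hat\delta$ is piecewise constant. Forming the envelope with the right derivatives as slopes shows that every slope of $\hat K$ is at least $\hat K'(\min Y_i+)$, so there is no jump at $\min Y_i$. Forming it with the left derivatives shows that every slope is at most $\hat K'(\max Y_i-)$, so there is none at $\max Y_i$.

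*Duality.* Put $\hat f=e^{\hat K}$. Let $v$ be either $-\hat K$ or an envelope of a convex function. For $0\leqslant t\leqslant1$ we have $\hat K+tv\in\mathcal K$, so

$$0\leqslant\frac{d}{dt}L(\hat K+tv)\Big|_{t=0+}=\int v\hat f\,d\Phi-\int v\,dP_n. \tag{7}$$

Differentiation under the integral is justified by a bound $|v|e^{\hat K+|v|}\leqslant Ce^{C|y|}$. For $h\in\mathcal K$ with envelope $\tilde h$, (7) gives

$$\int h\,dP_n=\int\tilde h\,dP_n\leqslant\int\tilde h\hat f\,d\Phi\leqslant\int h\hat f\,d\Phi .$$

Also $\int(1+|y|)\hat f\,d\Phi<\infty$, so $\hat f$ is feasible.

Every feasible $f$ has $\int f\,d\Phi=1$, by (4) with $h=\pm1$. Strict convexity of $x\log x$ gives the pointwise inequality $f\log f\geqslant\hat Kf+f-\hat f$, with equality only where $f=\hat f$. Integrate it, then use (4) with $h=\hat K$, and then (7) with $v=-\hat K$:

$$\int f\log f\,d\Phi\geqslant\int\hat Kf\,d\Phi\geqslant\int\hat K\,dP_n\geqslant\int\hat K\hat f\,d\Phi=\int\hat f\log\hat f\,d\Phi .$$

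The last integral is finite, and equality throughout forces $f=\hat f$ almost everywhere. So $\hat f$ is the unique solution of (3). Since $\hat K$ was an arbitrary solution of (2), and is continuous, it is unique as well. ∎

*Proof.* [Theorem 2] Since $e^{C|y|}\leqslant\sum_{s\in\{-1,1\}^d}e^{Cs^\top y}$ for $C>0$, the dominating functions used above are $M$-integrable, and $\psi$ is continuous. With $\ell_i(y)=c_i+\mu_i^\top y-\psi(\mu_i)$, the bound (6) becomes

$$J\geqslant\frac1n\sum_{i=1}^n\big(e^{c_i}-c_i+\psi(\mu_i)-\mu_i^\top Y_i\big).$$

Let $p>0$ be the least $M$-measure of the orthants $\{y: s_k(y-Y_i)_k\geqslant1\text{ for all }k\}$, over $i\leqslant n$ and $s\in\{-1,1\}^d$. Integrating $e^{\mu^\top(y-Y_i)}$ over an orthant whose signs match those of $\mu$ gives

$$\psi(\mu)-\mu^\top Y_i\geqslant|\mu|+\log p .$$

Thus $J$ again attains its minimum. The arguments for existence, for $\hat K=\tilde K$, and for duality and uniqueness now apply unchanged, with supporting affine functions in place of lines.

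For the last assertion, let $\ell$ be any affine function supporting $\hat K$ at $Y_i$, and put $K_t=\max(\hat K,\ell+t)$ for $t>0$. Then $0\leqslant K_t-\hat K\leqslant t$. This difference equals $t$ at $Y_i$ and vanishes off $A_t=\{\hat K<\ell+t\}$. Hence

$$0\leqslant L(K_t)-L(\hat K)\leqslant-\frac tn+(e^t-1)\int_{A_t}e^{\hat K}dM .$$

Dividing by $t$ and letting $t\downarrow0$ yields

$$\int_{\{\hat K=\ell\}}e^{\hat K}dM\geqslant\frac1n. \tag{8}$$

Suppose that two distinct affine functions in the maximum defining $\hat K$ both attained it at $Y_i$. Their average would support $\hat K$ at $Y_i$, and could equal $\hat K$ only on the hyperplane where the two agree. That hyperplane is $M$-null, contradicting (8). So just one of the distinct affine functions is largest at $Y_i$, and by continuity it remains largest nearby. ∎
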